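\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{xcolor,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!70!black,citecolor=blue!70!black}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Build}{\mathsf{Build}}
\newcommand{\Est}{\mathsf{Estimate}}

\title{Total Variation Distance to Many Autoregressive Models\\ at Nearly the Cost of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

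\begin{document}
\maketitle

\begin{abstract}
An LLM endpoint usually has many plausible references, since the same weights are served with many engines, precisions and batching rules. Price, Tian, Xun and Zhu showed that estimating the total variation (TV) distance between two length-$n$ autoregressive models to error $\eps$ takes $\Theta(\frac{n}{\eps^2})$ logit queries. Applied pair by pair, their estimator costs $M$ times as much to compare a model with a library of $M$ others, and $M^2$ times as much to compare all pairs. We remove almost a full factor of $M$ from both costs, with no assumption on the models. For every fixed $\alpha>0$:
\begin{itemize}
\item Under \emph{logit} access, we index the library using $\tO(\frac{M^{1+\alpha}n}{\eps^2})$ queries. The distances from any new model to \emph{all} $M$ entries can then be estimated with $\tO(\frac{M^{\alpha}n}{\eps^2})$ queries to that model and none to the library. Both costs are optimal up to a factor $\tO(M^\alpha)$.
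\item Under \emph{noisy logit} access with relative variance $\sigma^2$, the same upper bounds hold with $n$ replaced by $n+n^2\sigma^2$. This includes next-token sample access.
\item For constant $\eps$, all $\binom M2$ distances within the library can be estimated with $\tO(Mn)$ logit queries, which is optimal up to logarithmic factors.
\end{itemize}
These savings depend on access to prefixes. With oracles that sample whole sequences and report their exact probabilities, the all-pairs problem requires $\Omega(M^2)$ queries.
\end{abstract}

\section{Introduction}

One set of large language model (LLM) weights gives rise to many output distributions. The engine, the attention kernel, the numerical precision and the batch size all affect what is sampled. Price, Tian, Xun and Zhu~\cite{PTXZ26} proposed to quantify these effects by the \emph{total variation (TV) distance} between distributions over length-$n$ outputs, and determined how many logit queries it takes to compare two models. Their measurements also show that the answer depends strongly on the serving configuration. An auditor therefore has a \emph{library} of $M$ reference distributions, and wants to know how far an endpoint is from each of them, or which of them are close to one another.

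The standard estimator generates text from one model and scores it under the other. Every new endpoint thus requires running the entire library again, and the matrix of all distances costs about $M^2$ model runs. This is a recognized obstacle when $M$ is large. To map a thousand language models, \cite{OYTS25} set aside generation-based comparisons as too expensive and score a fixed corpus, which is justified when all of the models are close to the corpus distribution. Similarly, \cite{LTA+24} represent a prompt by the distribution of its continuations, and note that search is inefficient because each query brings new text to score against the database.

Two natural ways of sharing work fail in general. A common corpus drawn from the mixture of the library needs $\Omega(M)$ texts when most models are far apart, and every model must score all of it. Alternatively, we could couple the models token by token with a shared seed and count equal outputs. But $n$ fair bits and $n$ bits of bias $n^{-1/2}$ have TV distance bounded away from $1$, while such a coupling makes them equal with probability only $e^{-\Omega(\sqrt n)}$. In this paper, we show that almost all of the work can nevertheless be shared.

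\subsection{Our results}

Fix a library $\pi_1,\ldots,\pi_M$ of distributions over $\Sigma^n$. An \emph{index} is built by querying the library once. A later \emph{lookup} has access to the index and to an arbitrary new model $\mu$, but can no longer query the library (Problem~\ref{prob:index}). Throughout, $\alpha>0$ is an arbitrarily small constant, and $\tO$ hides polylogarithmic factors whose degree may depend on $\alpha$.

\paragraph{Logit queries.} A logit query returns the next-token distribution of one model at one prefix. Our main result is that $M$ distances cost little more than one.

\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:index},~\ref{thm:lower}]\label{thm:intro-index}
There is an index, built with $\tO(\frac{M^{1+\alpha}n}{\eps^2})$ logit queries, that estimates all of $\TV(\mu,\pi_1),\ldots,\TV(\mu,\pi_M)$ to error $\eps$ with probability $\ge\frac9{10}$, using $\tO(\frac{M^\alpha n}{\eps^2})$ logit queries to $\mu$. Any index needs $\Omega(\frac{Mn}{\eps^2})$ queries to build and $\Omega(\frac n{\eps^2})$ per lookup.
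\end{theorem}

When $n$, $|\Sigma|$ and $\frac1\eps$ are polynomial in $M$, the gap between the bounds can be made $M^{o(1)}$. The same index also estimates squared Hellinger distances and hockey-stick divergences.

The index is a collection of random trees. Each node holds a prefix and a group of library models, and stores some continuations drawn from the group's mixture. Importance sampling on these continuations works until $\mu$ and $\pi_k$ have both become much more likely than the mixture, say by a factor $F$. At most a $\frac1F$ fraction of the group can be that likely, so we recurse on this fraction.

The difficulty is timing. The two models must enter the same child at the same position, although $\pi_k$ chose its children before $\mu$ was known. Entering at every position would multiply the cost by $n$ at each level. We instead let a model enter only at dyadic roundings of the positions where its likelihood ratio changes noticeably. An entropy bound shows that there are few of these (Lemma~\ref{lem:few}). Two models can take turns changing only logarithmically many times before they share such a position (Lemma~\ref{lem:dyadic}), and until they do, their likelihood ratios are nearly uncorrelated (Lemma~\ref{lem:joint}).

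\paragraph{Noisy logits.} To model nondeterministic inference, \cite{PTXZ26} introduced an oracle that returns an unbiased estimate of the next-token distribution with relative variance $\sigma^2$. Sampling one token is the case $\sigma^2=K$, where $K$ bounds the next-token support size. They estimate one distance with $\tO(\frac{n+n^2\sigma^2}{\eps^2})$ such queries, and we extend this bound to a library.

\begin{theorem}[Informal, cf.\ Theorem~\ref{thm:noisy}]
Under noisy logit access, there is an index with lookup cost $Q=\tO(M^\alpha\cdot\frac{n+n^2\sigma^2}{\eps^2})$ and build cost $MQ$.
\end{theorem}

As in \cite{PTXZ26}, we use multilevel Monte Carlo. To combine it with the index, we construct an autoregressive model that dominates, pointwise, the error between two consecutive denoising levels.

\paragraph{All pairs.} Looking up every library model gives all pairwise distances with $\tO(\frac{M^{1+\alpha}n}{\eps^2})$ logit queries. A different algorithm removes the factor $M^\alpha$, at the price of a worse dependence on $\eps$.

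\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:sequence},~\ref{thm:pairs}]\label{thm:intro-pairs}
All $\binom M2$ distances can be estimated to error $\eps$ with $\tO(Mn)\cdot\mathrm{poly}(\frac1\eps)$ logit queries. With oracles that only sample and evaluate whole sequences, $\Omega(M^2)$ queries are necessary, even for $n=O(\log M)$.
\end{theorem}

For two models, the optimal estimator of \cite{PTXZ26} uses logits only to sample and evaluate whole sequences. Theorem~\ref{thm:intro-pairs} shows that for many models, the intermediate logits give a quadratic speedup. Table~\ref{tab:summary} collects our bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llccc}
\toprule
\textbf{Oracle}&\textbf{Task}&\textbf{Prior upper}&\textbf{Our upper}&\textbf{Our lower}\\
\midrule
Logit&Lookup&$Mn/\eps^2$&$M^\alpha n/\eps^2$&$n/\eps^2$\\
Logit&All pairs&$M^2n/\eps^2$&$\min\{M^{1+\alpha}n/\eps^2,\ Mn/\eps^{14}\}$&$Mn/\eps^2$\\
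Noisy logit&Lookup&$Mn_\sigma/\eps^2$&$M^\alpha n_\sigma/\eps^2$&$n/\eps^2$\\
Noisy logit&All pairs&$M^2n_\sigma/\eps^2$&$M^{1+\alpha}n_\sigma/\eps^2$&$Mn/\eps^2$\\
Sequence&All pairs&$M^2/\eps^2$&--&$M^2$\\
\bottomrule
\end{tabular}
\caption{Query complexity without logarithmic factors, where $n_\sigma:=n+n^2\sigma^2$. The prior bounds apply \cite{PTXZ26} or \cite{CR14} to each pair, so their lookups query the library again.}
\label{tab:summary}
\end{table}

\subsection{Related work}

\textbf{TV estimation for one pair.} With samples and exact probabilities, $O(\frac1{\eps^2})$ queries suffice~\cite{CR14}. Prefix sampling access was studied in \cite{KMP25,Ada26}, and \cite{PTXZ26}, the work closest to ours, gave the bounds that we extend. Section~\ref{sec:noisy} builds on the lazily estimated models of \cite{Ada26,PTXZ26} and on multilevel Monte Carlo~\cite{Gil08}. For mixtures of product distributions, \cite{BCFM26} maintain a weighted set of prefixes whose size is polynomial in the number of components.

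\textbf{Comparing many distributions.} Min-wise hashing and coordinated sampling~\cite{Bro97,KT02,Coh14} produce short sketches from which $\ell_1$ distances can be estimated, and our shared random thresholds are taken from this literature. Those sketches are computed by reading the whole probability vector, which here has $|\Sigma|^n$ entries. Data structures for density estimation~\cite{AAC+23} also start from explicit distributions. Log-likelihood maps of language models~\cite{OYTS25,OTS26} have cost linear in $M$, but approximate the KL divergence through a local expansion. We know of no earlier subquadratic guarantee for all pairs of arbitrary autoregressive models.

\textbf{Techniques from elsewhere.} Branching a simulation when it reaches a rare region is the splitting method~\cite{KH51}, and replacing the reference by a group's own mixture resembles recentering in data-dependent hashing~\cite{AR15}. Our dyadic intervals are those of the Fenwick tree~\cite{Fen94}. Section~\ref{sec:pairs} uses the edge sampling argument of \cite{KKT95} and searches truncated by random ranks, in the manner of \cite{Coh97}.

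\section{Preliminaries}

Sections~\ref{ssec:notation} and~\ref{ssec:oracles} set up notation and state the problems. Sections~\ref{ssec:smooth} and~\ref{ssec:dyadic} give two tools used by both of our algorithms.

\subsection{Notation}\label{ssec:notation}

Let $m:=|\Sigma|\ge2$ and $M\ge2$. A \emph{model} $\nu$ on $\Sigma^n$ assigns a next-token distribution $\nu_s$ to every prefix $s$ of length less than $n$. We write $\nu(s)$ for the probability that the output begins with $s$, and $\nu(\cdot\mid s)$ for the law of the output when generation is started from $s$. The first $t$ symbols of $x$ are $x_{1:t}$. We use the standard facts
\[
\TV(p,q)=1-\sum_x\min\{p(x),q(x)\},\qquad \TV(p,q)\le\dH(p,q):=\|\sqrt p-\sqrt q\|_2\le\sqrt{\chi^2(p\|q)}.
\]
For accuracy $\eps\in(0,\frac12)$ and failure probability $\delta$, we let $\Lambda:=\log\frac{nmM}\eps$, and $\tO$ hides powers of $\Lambda$ and $\log\frac1\delta$. We count oracle queries and assume exact real arithmetic.

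\subsection{Oracle definitions}\label{ssec:oracles}

The first two oracles below are from \cite{PTXZ26}, and the third is the dual oracle of \cite{CR14}.

\begin{definition}[Oracles for a model $\nu$]
A \emph{prefix logit oracle} returns $\nu_s$ on input $s$. A \emph{noisy prefix distribution oracle} with relative variance $\sigma^2$ returns a random distribution $\hat p$, independently on each call, with $\E\hat p=\nu_s$ and $\E\chi^2(\hat p\|\nu_s)\le\sigma^2$. A \emph{sequence oracle} returns either a sample from $\nu$, or the value $\nu(x)$ for a requested $x\in\Sigma^n$.
\end{definition}

If a prefix oracle answers $\bot$ at a prefix of probability zero, we take $\nu_s$ to be uniform. To \emph{score} $x$ under $\nu$ is to obtain $\nu_s$ at all $n$ proper prefixes of $x$. Generating a string also scores it.

\begin{problem}[TV indexing]\label{prob:index}
Using oracles for $\pi_1,\ldots,\pi_M$, build a random data structure such that for every fixed model $\mu$, a lookup with access only to the data structure and an oracle for $\mu$ outputs $\hat d_1,\ldots,\hat d_M$ satisfying
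$\Pr[\max_k|\hat d_k-\TV(\mu,\pi_k)|\le\eps]\ge1-\delta$.
The \emph{build cost} and the \emph{lookup cost} are the expected numbers of queries in the two phases.
\end{problem}

\begin{problem}[All-pairs TV estimation]\label{prob:pairs}
Using oracles for $\pi_1,\ldots,\pi_M$, output estimates that, with probability at least $1-\delta$, are within $\eps$ of $\TV(\pi_i,\pi_k)$ for all $i,k$.
\end{problem}

\subsection{Reduction to smooth models}\label{ssec:smooth}

Call $g:\Sigma^n\to\mathbb R$ \emph{admissible} for $(\mu,\pi)$ if $|g(x)|\le\sqrt{\mu(x)\pi(x)}$ for all $x$, and $g(x)$ can be computed once $x$ has been scored under both models. Our index estimates $\sum_xg(x)$ for any admissible $g$. The choices $\min\{\mu,\pi\}$, $\sqrt{\mu\pi}$ and $\lambda^{-1/2}\min\{\mu,\lambda\pi\}$ give the TV distance, the squared Hellinger distance and the hockey-stick divergence $\sum_x(\mu(x)-\lambda\pi(x))_+$.

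A single token can change a likelihood ratio by an arbitrary amount. We avoid this by revealing each token slowly. For an integer $h\ge1$, put
\[
N:=2^h,\qquad \gamma:=\frac1{6(h+2)}.
\]
A model on $\{0,1\}^N$ is \emph{smooth} if all of its next-bit probabilities lie in $[\frac12-\frac\gamma8,\frac12+\frac\gamma8]$. Mixtures of smooth models are smooth, and one bit changes the log-likelihood ratio of two smooth models by at most $\gamma$.

\begin{lemma}\label{lem:smooth}
There are $h=O(\Lambda)$, a known $c\in[1-\eps,1]$, and a map $\nu\mapsto\nu'$ from models on $\Sigma^n$ to smooth models on $\{0,1\}^N$ with the following properties.
\begin{enumerate}
\item[(a)] Scoring a string under $\nu'$, or sampling from $\nu'(\cdot\mid s)$, takes one scoring under $\nu$.
\item[(b)] If $g$ is admissible for $(\mu,\pi)$, there is an admissible $g'$ for $(\mu',\pi')$ with $\sum_yg'(y)=c\sum_xg(x)$.
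\item[(c)] $|\TV(\mu',\pi')-\TV(\mu,\pi)|\le2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad $\Sigma$ with tokens of probability zero and write tokens in binary, so that $\nu$ is a model on $b=n\lceil\log_2m\rceil$ bits. Let $w$ be the least odd integer above $32\gamma^{-2}\ln\frac b\eps$, and choose $h=O(\Lambda)$ with $bw\le N$. The model $\nu'$ emits $b$ blocks of $w$ bits, followed by fair bits. To emit a block, it draws a bit from $\nu$ at the prefix formed by the majorities of the earlier blocks, and outputs $w$ copies of it, each flipped independently with probability $\frac12-\frac\gamma8$. This model is smooth. Its next-bit probabilities along $y$ depend only on those of $\nu$ along the string $x(y)$ of block majorities, which gives (a).

Let $W(y\mid x)$ be the probability of emitting $y$ when the drawn bits are $x$. Let $c$ be the probability that all majorities equal the drawn bits. It does not depend on $x$, and $c\ge1-be^{-w\gamma^2/32}\ge1-\eps$ by Hoeffding's inequality. We have
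\[
\nu'(y)\ge\nu(x(y))\,W(y\mid x(y)),
\]
and the right side sums to $c$. Thus $g'(y):=g(x(y))W(y\mid x(y))$ satisfies (b). The same inequality shows that $\sum\min\{\mu',\pi'\}-c\sum\min\{\mu,\pi\}$ lies in $[0,2(1-c)]$, which gives (c).
\end{proof}

\subsection{Dyadic covering}\label{ssec:dyadic}

For $t\in[N]$, let $\low(t)$ be the largest power of two dividing $t$. We say that $t$ \emph{covers} $a\in[N]$ if $t-\low(t)<a\le t$. Every $a$ is covered by itself and by $N$. It is covered by at most $h+1$ times in all, one for each value of $\low$. A \emph{dyadic interval} has the form $(j2^r,(j+1)2^r]\subseteq[N]$.

\begin{lemma}\label{lem:dyadic}
\begin{enumerate}
\item[(a)] If $t_1<\cdots<t_q$ lie in $[N]$ and $q\ge h+2$, then some time in $[t_1,t_q)$ covers two consecutive terms $t_j,t_{j+1}$.
\item[(b)] If $b<c$ are consecutive among the times that cover $a$, then $(b,c]$ is a dyadic interval.
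\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j<q$, let $c_j$ maximize $\low$ on $[t_j,t_{j+1})$. Since $c_j<N$, there are only $h$ possible values of $\low(c_j)$, so $\low(c_{j+1})\ge\low(c_j)$ for some $j$. Put $c=c_{j+1}$. The number $c-\low(c)$ is a multiple of $2\,\low(c)$, so it does not lie in $[t_j,c]$. Hence $c$ covers $t_j$ and $t_{j+1}$.

(b) Let $b'=b+\low(b)\le N$. Since $\low(b')\ge2\,\low(b)$, the time $b'$ covers $a$. If $b<t<b'$, then $\low(t)=\low(t-b)$, so $t-\low(t)\ge b\ge a$ and $t$ does not cover $a$. Hence $c=b'$.
\end{proof}

\section{Indexing via Prefix Logit Queries}\label{sec:index}

This section proves Theorem~\ref{thm:intro-index}. Section~\ref{ssec:checkpoints} analyzes one node of the index, Section~\ref{ssec:construct} assembles the tree, and Section~\ref{ssec:lower} gives lower bounds. For the upper bound we apply Lemma~\ref{lem:smooth} and assume that all models are smooth. Fix an integer $1\le D\le\log_2M$, and set
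\[
F:=M^{1/D},\qquad T:=\frac{16MD^2}{\eps^2},\qquad P:=\frac{3(h+1)\ln(2T)}{\gamma^2}=O(\Lambda^4),\qquad R:=\lceil6FP\rceil.
\]

\subsection{Moves and checkpoints}\label{ssec:checkpoints}

A \emph{node} is a pair $(s,G)$, where $|s|<N$ and $\emptyset\ne G\subseteq[M]$. Its \emph{reference} is the mixture
\[
\rho:=\frac1{|G|}\sum_{j\in G}\pi_j(\cdot\mid s).
\]
For any smooth model $\nu$ and $y\sim\rho$, the ratio $\nu(y_{1:t}\mid s)/\rho(y_{1:t})$ is a positive martingale in $t\ge|s|$ that starts at $1$. Let $L_\nu(t)$ be this martingale stopped when it first exceeds $T$, so that $L_\nu\le2T$. We abbreviate $L_{\pi_j}$ to $L_j$. Members of $G$ are never stopped, because
\begin{equation}\label{eq:sum}
\sum_{j\in G}L_j(t)=|G|\le M.
\end{equation}

\begin{definition}[Moves and checkpoints]
A time $t>|s|$ is a \emph{move} of $\nu$ if $|\ln L_\nu(t)-\ln L_\nu(t')|\ge\gamma$, where $t'$ is the previous move, or $|s|$ if there is none. A \emph{checkpoint} of $\nu$ is a time that covers a move of $\nu$.
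\end{definition}

Whether $t$ is a checkpoint of $\nu$ depends only on $\nu$, $\rho$ and $y_{1:t}$. We first show that checkpoints are rare, even when weighted by the likelihood ratio.

\begin{lemma}\label{lem:few}
For every smooth $\nu$, we have $\E_{y\sim\rho}\big[\sum_{t\text{ checkpoint of }\nu}L_\nu(t)\big]\le P$.
\end{lemma}

\begin{proof}
Let $\tilde\nu$ be the distribution with density $L_\nu(N)$ relative to $\rho$. By the martingale property, the quantity in question is the expected number of checkpoints under $\tilde\nu$. Moreover, $1/L_\nu$ is a martingale under $\tilde\nu$. Let $a_0=|s|$, let $a_1,\ldots,a_{N+1}$ be the moves padded with copies of $N$, and let $Z_l=L_\nu(a_{l-1})/L_\nu(a_l)$. Optional stopping gives $\E_{\tilde\nu}Z_l=1$, so
\[
\E_{\tilde\nu}\sum_l(Z_l-1-\ln Z_l)=\E_{\tilde\nu}\ln L_\nu(N)\le\ln(2T).
\]
Every summand is nonnegative. A summand that comes from a move has $|\ln Z_l|\ge\gamma$, and is therefore at least $\gamma^2/3$. Thus there are at most $3\ln(2T)/\gamma^2$ moves in expectation, and each is covered by at most $h+1$ times.
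\end{proof}

Now fix a smooth model $\mu$ and some $k\in G$. Their \emph{handover time} $\tau$ is the first common checkpoint $t$ with $\min\{L_\mu(t),L_k(t)\}>F$, or $N$ if there is none. The variance of importance sampling from $\rho$ is governed by the product $\Pi(t):=L_\mu(t)L_k(t)$. At time $N$ its mean can be of order $|G|$. The key lemma says that at the handover time it is much smaller.

\begin{lemma}\label{lem:joint}
$\E_{y\sim\rho}[\Pi(\tau)]\le6FP\le R$.
\end{lemma}

\begin{proof}
Let $\theta_0=|s|$, and let $\theta_{b+1}$ be the first common checkpoint after $\theta_b$, or $N$ if there is none. We claim that
\begin{equation}\label{eq:step}
\E[\Pi(\theta_{b+1})\mid y_{1:\theta_b}]\le2\,\Pi(\theta_b).
\end{equation}
For $t\in(\theta_b,\theta_{b+1}]$, let the \emph{leader} $\ell(t)\in\{\mu,k\}$ be the model that moved most recently in $(\theta_b,t-1]$, or $\mu$ if neither did. There are no ties, since a simultaneous move is a common checkpoint. As $\ell(t)$ is determined by $y_{1:t-1}$, the product
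\[
Y:=\prod_{\theta_b<t\le\theta_{b+1}}\frac{L_{\ell(t)}(t)}{L_{\ell(t)}(t-1)}
\]
has conditional mean $1$.

Let $t_1<\cdots<t_q$ be the times in $(\theta_b,\theta_{b+1})$ at which the non-leader moves. The leader changes just after each of them, so they are alternately moves of the two models. A time covering two consecutive ones would be a common checkpoint, and hence $q\le h+1$ by Lemma~\ref{lem:dyadic}(a). These times cut $(\theta_b,\theta_{b+1}]$ into at most $h+2$ runs with a fixed leader.

In a run $(t',t'']$, the non-leader does not move strictly between $t'$ and $t''$. Its values of $\ln L$ at $t'$ and $t''-1$ are thus both within $\gamma$ of the value at its last move up to $t'$ (or at $|s|$), and the final bit changes $\ln L$ by at most $\gamma$. So the non-leader's ratio grows by a factor of at most $e^{3\gamma}$ during the run. Therefore
\[
\Pi(\theta_{b+1})\le e^{3\gamma(h+2)}\,Y\,\Pi(\theta_b)=\sqrt e\,Y\,\Pi(\theta_b),
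\]
which proves \eqref{eq:step}.

We have $\tau=\theta_{b+1}$ for some $b$ with $\theta_b<\tau$, and the event $\{\theta_b<\tau\}$ is determined by $y_{1:\theta_b}$. If $b\ge1$ and $\theta_b<\tau$, then $\theta_b$ is a common checkpoint at which one of the two ratios is at most $F$, so $\Pi(\theta_b)\le F(L_\mu(\theta_b)+L_k(\theta_b))$. By \eqref{eq:step} and Lemma~\ref{lem:few},
\[
\E\,\Pi(\tau)\le\sum_{b\ge0}\E[\ind(\theta_b<\tau)\,\Pi(\theta_{b+1})]\le2\sum_{b\ge0}\E[\ind(\theta_b<\tau)\,\Pi(\theta_b)]\le2(1+2FP)\le6FP.\qedhere
\]
\end{proof}

\subsection{Index construction}\label{ssec:construct}

A node stores $R$ independent pairs $(y,U)$, where $y\sim\rho$ and $U$ is uniform on $[0,R]$. For such a pair, we say that a model $\nu$ \emph{enters at $t$} if
\[
|s|<t<N,\qquad t\text{ is a checkpoint of }\nu\text{ along }y,\qquad \max\{F,U\}<L_\nu(t)\le T.
\]
The members of $G$ that enter at the same time form a child. One tree is produced by running Algorithm~\ref{alg:build} on the empty prefix with $G=[M]$.

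\begin{algorithm}[h]
\caption{$\Build(s,G)$}\label{alg:build}
\begin{algorithmic}[1]
\For{$r=1,\ldots,R$}
\State Draw $y\sim\rho$ and $U\sim\mathrm{Unif}[0,R]$
\State Score $y$ under $\pi_j$ for every $j\in G$, and store $y$, $U$ and the scores
\For{each $t$ such that $G_t:=\{j\in G:\pi_j\text{ enters at }t\}$ is nonempty}
\State Attach $\Build(y_{1:t},G_t)$ as child $(r,t)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A lookup starts at the root. At each node that it visits, it scores the $R$ stored strings under $\mu$, and then visits every child $(r,t)$ such that $\mu$ enters at $t$ on the $r$th pair. It makes no other queries. Given an admissible $g$ for $(\mu,\pi_k)$, it then evaluates Algorithm~\ref{alg:est} at the root. The recursive call is made only when both $\mu$ and $\pi_k$ enter the child, so all of the scores that it needs are available.

\begin{algorithm}[h]
\caption{$\Est(\text{node }(s,G),k,g)$, for $k\in G$}\label{alg:est}
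\begin{algorithmic}[1]
\For{$r=1,\ldots,R$, with stored pair $(y,U)$}
\State $\tau\gets$ handover time of $\mu$ and $k$ along $y$;\quad $\lambda\gets\min\{L_\mu(\tau),L_k(\tau),R\}$;\quad $X_r\gets0$
\If{$L_\mu(\tau)\le T$ and $\tau=N$}
\State $X_r\gets g(y)/\rho(y)$
\ElsIf{$L_\mu(\tau)\le T$ and $U<\lambda$}
\State $X_r\gets\frac{R}{\lambda\,\rho(y_{1:\tau})}\cdot\Est(\text{child }(r,\tau),k,g)$
\EndIf
\EndFor
\State \Return $\frac1R\sum_rX_r$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cost}
For one tree, the expected number of queries to each $\pi_j$ during the build, and to $\mu$ during a lookup, is $O(nFP^D)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum}, a child of $(s,G)$ has fewer than $|G|/F$ members. Since $M=F^D$, every node has depth at most $D-1$. A model $\nu$ enters at a checkpoint $t$ with probability at most $L_\nu(t)/R$ over $U$. By Lemma~\ref{lem:few}, from any given node it therefore enters at most $P$ children in expectation. Whether or not it belongs to the library, it reaches at most $\sum_{d<D}P^d\le2P^{D-1}$ nodes in expectation, and it is queried at most $Rn$ times at each.
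\end{proof}

For a prefix $s$, let $g(s)$ be the sum of $g(y)$ over all extensions $y$ of $s$, and let $a(s):=\sqrt{\mu(s)\pi_k(s)}$. If $\calS$ is a set of extensions of $s$, none a prefix of another, then by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
\sum_{s'\in\calS}a(s')\le a(s)\sqrt{\pi_k(\calS\mid s)}\le a(s).
\end{equation}
In particular, $|g(s)|\le a(s)$.

\begin{lemma}\label{lem:moments}
Let $k\in G$ and $|G|\le F^d$ for an integer $d\ge1$. Let $X$ be the output of Algorithm~\ref{alg:est} on $\Build(s,G)$. Then
\[
|\E X|\le a(s),\qquad |\E X-g(s)|\le d\sqrt{M/T}\;a(s),\qquad \E X^2\le4^da(s)^2.
\]
\end{lemma}

\begin{proof}
We use induction on $d$. Every extension of $s$ passes through exactly one possible value $s'$ of $y_{1:\tau}$. Split these values into $\calS_0$, where $L_\mu(\tau)>T$, the remaining values $\calS_1$ of length $N$, and the rest, $\calS_2$. If $d=1$, then $L_k\le F$ and $\calS_2$ is empty. Otherwise, given $s'\in\calS_2$ and any value $U<\lambda$, the child contains $k$, has at most $F^{d-1}$ members, and is built with fresh randomness. The induction hypothesis thus applies to its output $X'$. Since $U<\lambda$ has probability $\lambda/R$,
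\[
\E X=\sum_{s'\in\calS_1}g(s')+\sum_{s'\in\calS_2}\E[X'\mid s',\,U<\lambda].
\]
The first claim follows from \eqref{eq:cs}. For the second, $\calS_2$ contributes a bias of at most $(d-1)\sqrt{M/T}\,a(s)$. Markov's inequality gives $\pi_k(\calS_0\mid s)\le M\rho(\calS_0)\le M/T$, so by \eqref{eq:cs} the omission of $\calS_0$ contributes at most $\sqrt{M/T}\,a(s)$.

For the third claim, note that $a(s')^2/\rho(s')^2=a(s)^2\,\Pi(\tau)$ on $\calS_1\cup\calS_2$. Hence
\[
\frac{\E X_1^2}R\le a(s)^2\,\E\left[\ind(\calS_1)\frac{\Pi(\tau)}R+\ind(\calS_2)\,4^{d-1}\frac{\Pi(\tau)}\lambda\right]\le4^{d-1}a(s)^2\,\E\left[L_\mu(\tau)+L_k(\tau)+\frac{\Pi(\tau)}R\right].
\]
The last expectation is at most $3$, by optional stopping and Lemma~\ref{lem:joint}. The $X_r$ are i.i.d., so
\[
\E X^2\le(\E X)^2+\frac{\E X_1^2}R\le(1+3\cdot4^{d-1})\,a(s)^2\le4^da(s)^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:index}
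There is a universal constant $C$ such that for every integer $1\le D\le\log_2M$, Problem~\ref{prob:index} can be solved under prefix logit access with lookup cost
\[
Q=M^{1/D}\,(C\Lambda^4)^D\cdot\frac n{\eps^2}\log\frac M\delta
\]
and build cost $MQ$. More generally, given an admissible $g_k$ for each pair $(\mu,\pi_k)$, the lookup estimates every $\sum_xg_k(x)$ to error $\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:smooth}(b), it suffices to achieve error $\eps/2$ for smooth models. At the root $a(s)=1$, so by Lemma~\ref{lem:moments} one tree gives an estimate with bias at most $D\sqrt{M/T}=\eps/4$ and variance at most $4^D$. Average $O(4^D/\eps^2)$ independent trees, and take the median of $O(\log\frac M\delta)$ such averages. By Chebyshev's and Hoeffding's inequalities, the result for each $k$ is within $\eps/4$ of the one-tree mean except with probability $\delta/M$. Lemma~\ref{lem:cost} gives the costs.
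\end{proof}

Taking $D=\min\{\lceil1/\alpha\rceil,\lfloor\log_2M\rfloor\}$ gives $Q=\tO(M^\alpha n/\eps^2)$. Optimizing $D$ instead bounds the factor $M^{1/D}(C\Lambda^4)^D$ by $\Lambda^{O(1)}\exp(O(\sqrt{\log M\log(2\Lambda)}))$. The analysis allows $\mu$ to be a library model, so $M$ lookups with failure probability $\delta/M$ solve Problem~\ref{prob:pairs}.

\subsection{Lower bounds}\label{ssec:lower}

We first show that each model must be queried $\Omega(n/\eps^2)$ times, even when it is compared with a model that is known in full. The instance combines the block and rare-escape constructions of \cite{PTXZ26}.

\begin{theorem}\label{thm:lower}
Let $\eps\le\frac1{64}$, $\delta=\frac13$, and $n\ge C\log\frac1\eps$ for a large constant $C$. Under prefix logit access, Problem~\ref{prob:index} requires build cost $\Omega(\frac{Mn}{\eps^2})$ and lookup cost $\Omega(\frac n{\eps^2})$, and Problem~\ref{prob:pairs} requires $\Omega(\frac{Mn}{\eps^2})$ expected queries.
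\end{theorem}

\begin{proof}
Let $t=\lceil n/2\rceil$. The model $\nu_0$ emits $n-t$ fair bits $u$ and then $t$ zeros. To draw $\nu\sim\mathcal D_p$, mark each prefix $u0^j$ with $0\le j<t$ independently with probability $p/t$. At a marked prefix $\nu$ emits a fair bit, and elsewhere after $u$ it emits $0$. The answer to any query depends on at most one mark.

If block $u$ has $J_u$ marks, then $\TV(\nu_0,\nu)$ is the average over $u$ of $1-2^{-J_u}$. Its mean is $f(p)=1-(1-\frac p{2t})^t$, and by Hoeffding's inequality it differs from $f(p)$ by less than $\eps$ with probability at least $0.99$. Let $p_0=\frac14$ and $p_1=\frac14+16\eps$. Since $f'\ge\frac14$ on $[0,1]$, we have $f(p_1)-f(p_0)\ge4\eps$.

Suppose that an algorithm estimates $\TV(\nu_0,\nu_j)$ for several independent $\nu_j\sim\mathcal D_{p_0}$, making $q_j$ queries to $\nu_j$. Its $j$th output distinguishes this experiment, with probability at least $0.65$, from the one in which $\nu_j$ alone is drawn from $\mathcal D_{p_1}$. By the chain rule, the KL divergence between the two transcripts is at most
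\[
\E[q_j]\cdot\mathrm{KL}\big(\mathrm{Bern}(p_0/t)\,\|\,\mathrm{Bern}(p_1/t)\big)=\E[q_j]\cdot O(\eps^2/t).
\]
Pinsker's inequality gives $\E q_j=\Omega(n/\eps^2)$ for every $j$. For the build cost, take the library $\nu_1,\ldots,\nu_M$ and $\mu=\nu_0$. For the lookup cost, take $M$ copies of $\nu_0$ and $\mu=\nu_1$. For Problem~\ref{prob:pairs}, take $\nu_0,\ldots,\nu_{M-1}$.
\end{proof}

Next we show that sequence oracles admit no analogue of Theorem~\ref{thm:index}.

\begin{theorem}\label{thm:sequence}
Let $M\ge30$, $n\ge13\log_2M$, $\eps<\frac12$ and $\delta=\frac13$. Under sequence oracle access, Problem~\ref{prob:pairs} requires more than $M^2/100$ queries in the worst case.
\end{theorem}

\begin{proof}
In the null experiment, each model outputs a uniform entry of its own list of $M^5$ independent uniform strings in $\{0,1\}^n$. In the planted experiment, a uniformly random pair of models shares one list. Except with probability $1/M$, the independently drawn entries are all distinct. In that case all distances equal $1$ in the null experiment, while the planted pair always has distance $0$. A solution to Problem~\ref{prob:pairs} therefore distinguishes the experiments with advantage at least $\frac13-\frac1M$.

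Suppose that it makes $q\le M^2/100$ queries. Consider an ideal oracle that answers each sample query with a fresh uniform string, and reports $\pi_j(x)=M^{-5}$ if $x$ was previously sampled from $\pi_j$ and $\pi_j(x)=0$ otherwise. By revealing list entries only when they are sampled, we couple either experiment with the ideal oracle so that they agree unless one of the following events occurs:
\begin{enumerate}
\item[(i)] two independently drawn entries coincide;
\item[(ii)] two sample queries select the same entry;
\item[(iii)] an evaluation query hits an unrevealed entry of the queried model;
\item[(iv)] a sample from one planted model is evaluated under the other.
\end{enumerate}
The first three have probability at most $1/M$, $q^2/M^5$ and $qM^5/2^n$, each at most $1/M$. The ideal run is independent of the planted pair. In the absence of (i) and (ii), each of its evaluations tests at most one pair, so (iv) adds at most $q/\binom M2\le\frac1{25}$. The advantage is thus at most $\frac6M+\frac1{25}<\frac13-\frac1M$, a contradiction.
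\end{proof}

\section{Indexing via Noisy Prefix Distribution Queries}\label{sec:noisy}

If we denoised every model to TV error $\eps$ and then applied Theorem~\ref{thm:index}, the cost would scale as $\eps^{-4}$. To recover $\eps^{-2}$, we estimate the differences between successive denoising levels. Section~\ref{ssec:dominate} constructs models for which these differences are small multiples of admissible functions, and Section~\ref{ssec:mlmc} gives the estimator.

\subsection{A model that dominates the denoising error}\label{ssec:dominate}

The idea is to extrapolate from one model through the other, using a complex step size.

\begin{lemma}\label{lem:dominate}
For any models $\nu,\tilde\nu$ on $\Sigma^n$ and $\xi\in(0,\frac12]$, there is a model $\omega$ whose next-token distribution at $s$ is computable from those of $\nu$ and $\tilde\nu$ at $s$ and its prefixes, with the following property. If $\dH(\nu_s,\tilde\nu_s)^2\le\xi/n$ for every prefix $s$, then for all $x\in\Sigma^n$,
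\[
\max\{\nu(x),\tilde\nu(x)\}\le15\,\omega(x),\qquad\Big(\sqrt{\nu(x)}-\sqrt{\tilde\nu(x)}\Big)^2\le15\,\xi\,\omega(x).
\]
\end{lemma}

\begin{proof}
For $z\in\mathbb C$, let $v_{s,z}:=\sqrt{\nu_s}+z(\sqrt{\tilde\nu_s}-\sqrt{\nu_s})\in\mathbb C^\Sigma$. Expanding the square gives
\[
\|v_{s,z}\|_2^2=1+(|z|^2-\mathrm{Re}\,z)\,\dH(\nu_s,\tilde\nu_s)^2.
\]
Let $\mathcal Z$ consist of the $(n+1)$st roots of unity multiplied by $\xi^{-1/2}$. For $z\in\mathcal Z$, the right side is always at least $1$, and under the hypothesis it is at most $1+\frac2n$. Let $\omega_z$ be the model whose next-token distribution at $s$ is proportional to $|v_{s,z}(\cdot)|^2$, and let $\omega$ be the uniform mixture of these $n+1$ models.

Fix $x$, and write $\prod_{t=1}^nv_{x_{1:t-1},z}(x_t)=\sum_{l=0}^nc_lz^l$ with real $c_l$. For $z\in\mathcal Z$, the squared modulus of this polynomial is at most $e^2\omega_z(x)$. Averaging over $\mathcal Z$ and using Parseval's identity,
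\[
\sum_{l=0}^nc_l^2\,\xi^{-l}\le e^2\omega(x).
\]
Setting $z=0$ and $z=1$ shows that $\sqrt{\nu(x)}=c_0$ and $\sqrt{\tilde\nu(x)}=\sum_{l\ge0}c_l$. In particular $\nu(x)\le e^2\omega(x)$. By Cauchy--Schwarz, $(\sum_{l\ge j}c_l)^2\le\frac{\xi^j}{1-\xi}e^2\omega(x)\le15\,\xi^j\omega(x)$, and the cases $j=0$ and $j=1$ give the remaining claims.
\end{proof}

\subsection{Multilevel estimator}\label{ssec:mlmc}

\begin{theorem}\label{thm:noisy}
Fix $\alpha>0$. Given noisy prefix distribution oracles with known relative variance bound $\sigma^2$, Problem~\ref{prob:index} can be solved with lookup cost $Q=\tO(M^\alpha\cdot\frac{n+n^2\sigma^2}{\eps^2})$ and build cost $MQ$.
\end{theorem}

\begin{proof}
Let $J=\lceil2\log_2\frac2\eps\rceil$, and let $r_\ell=\sqrt{2^{-\ell}/(6n)}$ for $0\le\ell\le J$.

\emph{Denoising.} The average of $b$ oracle calls at a prefix $s$ has expected $\chi^2$ divergence at most $\sigma^2/b$ from $\nu_s$. For $b=O(1+n\sigma^22^\ell)$, it is therefore within $r_\ell/3$ of $\nu_s$ in $\dH$ with probability at least $\frac34$. Form $O(\log\frac1{\delta'})$ such averages, and select one that is within $2r_\ell/3$ of more than half of them, or an arbitrary one if there is none. Except with probability $\delta'$, the selected average is within $r_\ell$ of $\nu_s$. For each input model $\nu$, let $\nu^\ell$ be the model given by these estimates. Each estimate is computed when it is first needed and then cached.

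We analyze the experiment in which every failed estimate is replaced by the true $\nu_s$. It agrees with the real experiment until a failed estimate is requested. Each new request fails with conditional probability at most $\delta'$, and the expected number of requests will be polynomial in $n,m,M,\frac1\eps,\frac1\delta$. For a suitable inverse polynomial $\delta'$, the two experiments thus agree with probability $1-\delta/2$. We now condition on all of the estimates, so that $\dH(\nu^\ell_s,\nu_s)\le r_\ell$ for all $\nu$, $\ell$ and $s$.

\emph{Telescoping.} Summing over one token at a time gives $\sum_x\sqrt{\nu^J(x)\nu(x)}\ge(1-r_J^2/2)^n$. Hence $\TV(\nu^J,\nu)\le\dH(\nu^J,\nu)\le\sqrt n\,r_J\le\eps/4$. It remains to estimate, to error $\eps/2$,
\[
1-\TV(\mu^J,\pi_k^J)=\sum_{\ell=0}^J\sum_xg_k^\ell(x),
\]
where $g_k^0:=\min\{\mu^0,\pi_k^0\}$ and $g_k^\ell:=\min\{\mu^\ell,\pi_k^\ell\}-\min\{\mu^{\ell-1},\pi_k^{\ell-1}\}$ for $\ell\ge1$.

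For $\ell\ge1$ we have $(r_\ell+r_{\ell-1})^2\le2^{-\ell}/n$, so Lemma~\ref{lem:dominate} applies to $(\nu^{\ell-1},\nu^\ell)$ with $\xi=2^{-\ell}$. Let $\omega_\mu^\ell$ and $\omega_k^\ell$ be the models that it yields for $\mu$ and $\pi_k$. At a fixed $x$, write $g_k^\ell=A^2-B^2$, where $A$ and $B$ are the square roots of the two minima. The lemma gives
\[
|A-B|\le\sqrt{15\cdot2^{-\ell}\max\{\omega_\mu^\ell,\omega_k^\ell\}},\qquad A+B\le2\sqrt{15\min\{\omega_\mu^\ell,\omega_k^\ell\}}.
\]
Multiplying these bounds shows that $2^{\ell/2}g_k^\ell/30$ is admissible for $(\omega_\mu^\ell,\omega_k^\ell)$, provided that we store the underlying estimates with each score. The same holds for $\ell=0$ with $\omega_\mu^0:=\mu^0$ and $\omega_k^0:=\pi_k^0$.

\emph{Cost.} For each $\ell$, apply Theorem~\ref{thm:index} to the library $\omega_1^\ell,\ldots,\omega_M^\ell$, with accuracy $\eps_\ell=\frac{\eps2^{\ell/2}}{60(J+1)}$ and failure probability $\frac\delta{2(J+1)}$, and look up $\omega_\mu^\ell$. After rescaling, the errors sum to at most $\eps/2$. The cost bound of Theorem~\ref{thm:index} holds for all models, including those defined by failed estimates. Level $\ell$ therefore uses
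\[
\tO\Big(\frac{M^\alpha n}{\eps^22^\ell}\Big)\cdot\tO(1+n\sigma^22^\ell)=\tO\Big(M^\alpha\cdot\frac{n+n^2\sigma^2}{\eps^2}\Big)
\]
expected queries per model, and there are $J+1$ levels.
\end{proof}

A sampled token, viewed as a point mass, is an unbiased estimate of $\nu_s$ with expected $\chi^2$ divergence less than $K$~\cite{PTXZ26}. Under next-token sample access, Theorem~\ref{thm:noisy} thus gives $Q=\tO(M^\alpha n^2K/\eps^2)$.

\section{All Pairs with Polylogarithmic Overhead}\label{sec:pairs}

The index loses a polylogarithmic factor at each level of its trees. When all of the models are available together, we can avoid the recursion.

\begin{theorem}\label{thm:pairs}
Problem~\ref{prob:pairs} can be solved with $\tO(Mn/\eps^{14})$ expected prefix logit queries.
\end{theorem}

We have not optimized the power of $\eps$. By Lemma~\ref{lem:smooth}(c) and rescaling, it suffices to achieve error $O(\eps)$ for smooth models. The algorithm keeps a set $E$ of unresolved pairs and works in rounds, each of which is likely to halve $E$. Once $|E|\le M$, it handles the remaining pairs separately, using the $O(\frac n{\eps^2}\log\frac M\delta)$-query estimator of \cite[Theorem~4]{PTXZ26} for each.

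At the start of a round, view $E$ as a graph and let $\Delta=\lceil|E|/M\rceil$, so that $M\Delta\le2|E|$. Split each model into copies, each holding at most $\Delta$ of its edges. This gives a graph with at most $M+2|E|/\Delta\le3M$ vertices, and we write $\pi_v$ for the model at vertex $v$. Section~\ref{ssec:tasks} assigns a distribution over prefixes to each edge, and Section~\ref{ssec:share} shows how edges can share samples from these distributions.

\subsection{A distribution for each pair}\label{ssec:tasks}

For an edge $e=(i,k)$ and a string $y$, let $\tau_e\in[N]$ be the first time $t$ at which $\pi_k(y_{1:t})/\pi_i(y_{1:t})$ leaves $[\eps,1/\eps]$, or $N$ if it never does. By smoothness,
\begin{equation}\label{eq:ratio}
\frac\eps2\le\frac{\pi_k(y_{1:t})}{\pi_i(y_{1:t})}\le\frac2\eps\qquad\text{for all }t\le\tau_e.
\end{equation}
Let $s=y_{1:\tau_e}$ with $y\sim\pi_i$, and let $\phi_e=\min\{1,\pi_k(s)/\pi_i(s)\}$. Then $\E\phi_e=\sum_s\min\{\pi_i(s),\pi_k(s)\}$. The prefixes with $|s|<N$ contribute at most $2\eps$ to this sum, and their extensions contribute no more than that to $1-\TV(\pi_i,\pi_k)$. It is therefore enough to estimate $\E\phi_e$.

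Different edges stop at different times, so we extend their prefixes to lengths that they can agree on. Let $A=C\Lambda^2/\eps^2$ for a large constant $C$. Each vertex $v$ chooses each of its edges as a \emph{witness}, independently with probability $\min\{1,A/\Delta\}$. The \emph{ticks} of $v$ along $y$ are the time $1$ and the times $\tau_f$ of its witnesses $f$.

Given $s$, let $a_v$ be the last tick of $v\in\{i,k\}$ at or before $\tau_e$, and let $c_v$ be the first time at or after $\tau_e$ that covers $a_v$. The \emph{host} $o$ is the endpoint with the smaller $a_v$, with ties going to $i$. Note that $c_o$ covers both $a_i$ and $a_k$. Extend $s$ to length $c_o$ by sampling from $\pi_o(\cdot\mid s)$, and let $\psi_e$ be the law of the resulting prefix $z$. On its support,
\[
\psi_e(z)=\pi_i(s)\,\pi_o(z\mid s).
\]
To sample from $\psi_e$, or to evaluate $\psi_e$ and $\phi_e$ at a given $z$, it suffices to score one string under the endpoints of $e$ and the endpoints of their witnesses.

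The next lemma says that the distributions of all edges at a vertex lie mostly under one measure of small total mass. The algorithm does not need to know this measure.

\begin{lemma}\label{lem:envelope}
For each choice of witnesses, there are nonnegative functions $\Gamma_v$ on prefixes, and a set of \emph{bad} prefixes for each edge, such that $\psi_e(z)\le\Gamma_v(z)$ whenever $v\in e$ and $z$ is not bad for $e$. In expectation over the witnesses,
\[
\E\sum_z\Gamma_v(z)\le B:=\frac8{\eps^2}(h+1)(A+1)(1+\ln M),\qquad\E\sum_{e\in E}\psi_e(\mathrm{bad})\le\frac{\eps|E|}{16}.
\]
\end{lemma}

\begin{proof}
Let $\bar\pi$ be the uniform mixture of all $M$ models, and let $L_v^*(t):=\max_{0\le t'\le t}\pi_v(y_{1:t'})/\bar\pi(y_{1:t'})$, which lies in $[1,M]$. A \emph{rise} of $v$ is a time at which $\lfloor\log_2L_v^*\rfloor$ increases. There are at most $\log_2M$ rises along any string. Call $z$ bad for $e$ if the host rises in $(\tau_e,c_o]$, and define
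\[
\Gamma_v(z):=\frac8{\eps^2}\,\bar\pi(z)\,L_v^*(|z|)\cdot\ind(|z|\text{ covers a tick of }v).
\]
If $z$ is in the support of $\psi_e$ and is not bad, then for either endpoint $v$, two uses of \eqref{eq:ratio} give
\[
\psi_e(z)\le\frac2\eps\pi_o(z)\le\frac2\eps\bar\pi(z)L_o^*(c_o)\le\frac4\eps\bar\pi(z)L_o^*(\tau_e)\le\frac8{\eps^2}\bar\pi(z)L_v^*(\tau_e)\le\Gamma_v(z).
\]
The maximal inequality gives $\Pr_{\bar\pi}[L_v^*(N)\ge u]\le1/u$, and so $\E_{\bar\pi}L_v^*(N)\le1+\ln M$. The vertex $v$ has at most $A$ witnesses in expectation, and each tick is covered by at most $h+1$ times. This proves the bound on $\Gamma_v$.

For the bad mass, the inequality $\psi_e(z)\le\frac2\eps\pi_o(z)$ gives
\[
\psi_e(\mathrm{bad})\le\frac2\eps\sum_{v\in e}\Pr_{y\sim\pi_v}\big[v\text{ rises in }(\tau_e,c_v]\big].
\]
Fix $v$ and $y$, and count the edges $e\ni v$ for which this event occurs. For such an edge, $c_v>\tau_e$ and hence $a_v<\tau_e$. Let $b\ge a_v$ be the last time before $\tau_e$ that covers $a_v$. By Lemma~\ref{lem:dyadic}(b), $(b,c_v]$ is a dyadic interval. It contains $\tau_e$ and a rise of $v$, and $v$ has no tick in $(b,\tau_e]$.

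At most $(h+1)\log_2M$ dyadic intervals contain a rise of $v$, and they do not depend on the witnesses. For each of them, list the edges of $v$ that stop in the interval, in order of stopping time. Every edge that we counted for this interval precedes the first witness in the list, so there are at most $\Delta/A$ of them in expectation. Altogether,
\[
\E\sum_e\psi_e(\mathrm{bad})\le\frac2\eps\cdot3M\cdot(h+1)\log_2M\cdot\frac\Delta A\le\frac{\eps|E|}{16}.\qedhere
\]
\end{proof}

\subsection{Sharing samples}\label{ssec:share}

Let $A'=96B/\eps$, and form $H\subseteq E$ by keeping each edge independently with probability $p=\min\{1,A'/\Delta\}$. A \emph{point} is a pair $w=(z,u)$ consisting of a prefix and a positive real, and we give points the product of counting and Lebesgue measure. An edge $e$ is \emph{present} at $w$ if $u\le\psi_e(z)$, so each edge is present on a set of measure $1$. It is \emph{spanned} at $w$ if it is present and its endpoints are connected by edges of $H$ that are present at $w$. Let $\mathrm{loss}(e)$ be the measure of the points at which $e$ is present but not spanned.

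\begin{lemma}\label{lem:span}
With probability at least $\frac34$, at least half of the edges in $E$ have $\mathrm{loss}(e)\le\eps$.
\end{lemma}

\begin{proof}
If $p=1$, every loss is zero. Otherwise, fix the witnesses and a point $w=(z,u)$. Consider the edges that are present at $w$ and for which $z$ is not bad. By Lemma~\ref{lem:envelope}, their endpoints lie in $V_w:=\{v:\Gamma_v(z)\ge u\}$. Reveal their membership in $H$ one at a time, and call an edge \emph{useful} if its endpoints are not connected by the edges kept before it. Each useful edge is kept with probability $p$, and the kept useful edges form a forest on $V_w$. Hence there are at most $|V_w|/p$ useful edges in expectation. Every edge under consideration that is not spanned is useful. Integrating over $w$ and adding the bad mass,
\[
\E\sum_e\mathrm{loss}(e)\le\frac{3MB\Delta}{A'}+\frac{\eps|E|}{16}\le\frac{\eps|E|}8.
\]
By Markov's inequality, the total loss is at most $\eps|E|/2$ with probability at least $\frac34$.
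\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Abandon the round if some vertex has more than $2A$ witnesses or more than $2A'$ edges in $H$. By a Chernoff bound, this has probability at most $\frac14$. Otherwise, rank the edges of $H$ in uniformly random order.

A \emph{sweep} does the following independently for each $f\in H$. Draw $z\sim\psi_f$ and $u\sim\mathrm{Unif}(0,\psi_f(z)]$, so that $w=(z,u)$ is uniform among the points where $f$ is present. Explore the component of $f$ in the graph of $H$-edges present at $w$, by breadth-first search. Stop on finding an edge ranked before $f$. If the search completes, \emph{record} $w$ together with the component.

\emph{Correctness.} For $e\in E$, consider the records at which $e$ is present and whose component contains both of its endpoints. Let $Y_e$ be their number, and let $Y_e'$ be the sum of $\phi_e$ over them. Computing these takes no further queries, since the search has already scored $z$ under each vertex of the component and the endpoints of its witnesses.

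Fix the witnesses, $H$ and the ranking. A point at which $e$ is spanned contributes exactly when it is drawn by the first-ranked edge of the component containing the endpoints of $e$, and that edge draws it with density $1$. Thus $Y_e$ and $Y_e'$ are sums of independent $[0,1]$-valued variables, one for each $f$, with
\[
\E Y_e=1-\mathrm{loss}(e),\qquad0\le\E\phi_e-\E Y_e'\le\mathrm{loss}(e).
\]
Both means are at most $1$. By a Chernoff bound, the averages over $O(\eps^{-2}\log\frac M\delta)$ sweeps are within $\eps$ of these means, for all edges and all of the $O(\log\frac M\delta)$ rounds that we run, except with probability $\delta/2$.

We resolve $e$ if the average of $Y_e$ is at least $1-2\eps$. In that case $\mathrm{loss}(e)\le3\eps$, so the average of $Y_e'$ is within $4\eps$ of $\E\phi_e$. Every edge with $\mathrm{loss}(e)\le\eps$ is resolved. By Lemma~\ref{lem:span}, each round halves $E$ with probability at least $\frac12$, so $O(\log\frac M\delta)$ rounds suffice except with probability $\delta/4$. We allot the remaining $\delta/4$ to the pairs that are handled separately.

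\emph{Cost.} Given $f$ and $w$, the order in which the search would discover edges does not depend on the ranking. The search continues past its $l$th edge only if $f$ is ranked first among those $l$ edges, which has probability $1/l$. It therefore processes $O(\log M)$ edges in expectation. Processing an edge tests $O(A')$ adjacent edges for presence, and each test takes $O(An)$ queries. Since $|H|=O(MA')$, a sweep costs $\tO(MnAA'^2)$ expected queries. Finally, $A=\tO(\eps^{-2})$, $A'=\tO(\eps^{-5})$, and there are $\tO(\eps^{-2})$ sweeps in all.
\end{proof}

\section{Conclusion}

Measuring TV distances between autoregressive models does not require a separate experiment for each pair. After a library has been indexed, a new model can be compared with all of it using few more queries than a single comparison takes, and the library models need not be run again. This holds for arbitrary models with exact logits, and it extends the bounds of \cite{PTXZ26} for noisy logits and next-token samples. It fails when only whole-sequence probabilities are available.

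Our results leave three matters open.
\begin{enumerate}
\item Theorem~\ref{thm:index} has the optimal dependence on $n$ and $\eps$, and Theorem~\ref{thm:pairs} has the optimal dependence on $n$ and $M$, both up to logarithmic factors. We do not know whether $\tO(Mn/\eps^2)$ queries suffice for all pairs, or $\tO(n/\eps^2)$ for a lookup in an index of nearly linear build cost.
\item We bound the number of model calls. The arithmetic in a lookup is at least linear in $M$, since it produces $M$ estimates.
\item The hidden logarithmic factors are large, and we have not tested the algorithms on deployed engines. It remains to be seen at what library size a tuned index would outperform pairwise scoring.
\end{enumerate}

\end{document}
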